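# The Limits of Anti-Cycling Rules That Choose Only the Entering Variable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Magnanti and Orlin showed that the choice of the entering variable alone can keep the simplex method from cycling, however ties in the ratio test are broken. They suggested that their parametric approach is essential. We prove three limitations on rules of this kind, each for a suitably chosen way of breaking ties.

First, every deterministic entering rule that sees only the current basis and the signs in its tableau cycles on some linear program with 24 variables. Second, there is an oriented matroid program on which every entering rule cycles, whatever it knows or remembers. Third, there are linear programs with $n=16r+4$ variables, $r\ge3$, on which every entering rule needs at least $2^r-1$ pivots to reach an optimal basis, although the initial solution is already optimal. This bound holds for randomized rules with unlimited computing power, and it is best possible up to the constant in the exponent. The same bound holds, at a nonoptimal vertex, for rules that choose only the exiting variable.

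---

A degenerate simplex pivot may involve two decisions: which variable with a negative reduced cost enters, and which of the variables tied in the ratio test exits. The perturbation method of Charnes [1952] secures termination through the second decision, and the smallest index rule of Bland [1977a] uses both. Magnanti and Orlin [1988] showed that the first decision is enough. Their rule leaves the pivot row free for other purposes, such as numerical stability. Familiar entering rules, including steepest edge, do not have this property (Hall and McKinnon [2004]).

The rule of Magnanti and Orlin carries an auxiliary cost vector, compares ratios, and guarantees only that no basis repeats. Its authors remarked that the parametric device appears to be essential. Could a combinatorial rule in the style of Bland do the same job? Could any rule do it quickly? We give negative answers to both questions.

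An *entering rule* is any method of selecting a variable with a negative reduced cost. It may use all the data, the history of the computation, random numbers and unlimited time. A *sign rule* is a deterministic entering rule whose choice depends only on the set of basic indices and the signs of the entries of the current tableau. We prove the following.

1. No sign rule is finite on all linear programs under arbitrary tie-breaking (Theorem 1).
2. No entering rule of any kind is finite on all oriented matroid programs under arbitrary tie-breaking (Theorem 2). Thus the theorem of Magnanti and Orlin cannot be deduced from the oriented matroid axioms.
3. On linear programs with $n$ variables, the best entering rule needs $2^{\Theta(n)}$ pivots to terminate, in the worst case over problems and tie-breaking (Theorem 3).

The situation is very different when both decisions are controlled. Bland [1977b] and Todd [1985] give finite simplex rules for all oriented matroid programs. Kukharenko and Sanità [2023] show that a linear number of well-chosen pivots will leave any nonoptimal vertex, or reach an optimal basis at an optimal one; see also Black, Kafer and Sanità [2026]. When ties are broken lexicographically, pivot sequences of quasi-polynomial length exist (Kalai [1992a]), and randomized rules achieve subexponential bounds (Kalai [1992b], Matoušek, Sharir and Welzl [1996]). By Theorem 3, no such bound on termination holds under arbitrary tie-breaking.

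Earlier lower bounds for linear programs concern particular rules or classes of rules. Examples are those of Klee and Minty [1972], the stalling example of Cunningham [1979], the bounds for parametric rules of Black [2024] and Black and Xue [2026], and those for ranking-based rules of Disser, Loho, Maat and Mosis [2025]. Disser and Mosis [2025] obtain a bound for all rules by allowing a nonlinear objective. For oriented matroids, the nondegenerate cycles of Edmonds, Fukuda and Mandel (see Björner et al. [1999], Chapter 10) show that controlling the *exiting* variable is not enough. They do not settle our question, since a suitable entering rule solves every nondegenerate program.

All three proofs use one idea. We build four "stations". At each of them, the rule must either follow a prescribed cycle or long path, or leave it. Every way of leaving allows the tie-breaker to start afresh at another station.

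## A Pivoting Game

Let $V$ be a real vector space of dimension $k$. Let $f_1,\dots,f_n$ be affine functions on $V$ that span the space of all affine functions. Write $F_l(y,y_0)$ for the linear function with $F_l(y,1)=f_l(y)$, and consider

$$\text{minimize } -y_0\quad\text{subject to}\quad x_l=F_l(y,y_0),\quad x_l\ge0\qquad(l=1,\dots,n).\tag{P}$$

Since $x$ determines $(y,y_0)$, this is a standard form problem $\min\{cx: Ax=0,\ x\ge0\}$ with $n-k-1$ independent equations. A set $N$ is the nonbasic set of a basis exactly when the $f_i$, $i\in N$, form a basis of the affine functions. Up to the usual sign convention, the tableau lists the coefficients of the other $f_l$ in this basis. The reduced costs are the coefficients of the constant function $-1$.

A *position* is a set $T$ of $k$ of the functions whose gradients are independent. Its *vertex* $y_T$ is their common zero. We say that $l$ is *violated* at $T$ if $f_l(y_T)<0$. Each function has a unique expansion

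$$f_l=\sum_{i\in T}\lambda_if_i+f_l(y_T).\tag{1}$$

In one *round* of the game, the *adversary* adds a violated $l$, and then the *rule* drops some $i\in T$ with $\lambda_i>0$. The new position is $T+l-i$. The game ends when a player has no move.

**PROPOSITION 1.** *Let $l$ be violated at $T$. Then $N=T+l$ is a nonbasic set of (P). The candidates to enter the basis are the $i\in T$ with $\lambda_i>0$. If $i$ enters, the candidates to exit are the functions violated at $N-i$.*

PROOF. By (1),

$$-1=\Big(f_l-\sum_{i\in T}\lambda_if_i\Big)\Big/|f_l(y_T)|.\tag{2}$$

This gives the first two assertions. If $i$ enters, the edge direction has $y_0>0$, and $F_h=0$ for $h\in N-i$. It is therefore a positive multiple of $(y_{N-i},1)$. The basic variables that decrease along it are those violated at $N-i$, and they all tie at ratio zero. ∎

Thus plays of the game are runs of the simplex method on (P), with the adversary breaking the ties.

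**REMARK 1.** The rule can always end the game. It fixes a generic vector $b$ in the cone generated by the initial gradients, and drops so as to keep $b$ in the current cone. Then $b\cdot y_T$ increases in every round. In (P) this is the parametric rule, with $b$ the gradient of the affine function that represents the auxiliary cost.

We say that a position $T^*$ *covers* a set $O$ of functions if every function in $O$ is strictly positive on $\{y: f_i(y)\ge0\text{ for all }i\in T^*\}$.

**PROPOSITION 2.** *Suppose that $T^*$ covers $O$, and let $T\subseteq O\cup T^*$ be a position other than $T^*$. Then some $l\in T^*$ is violated at $T$. If the adversary adds it, the rule has a reply, and every reply gives a position in $O\cup T^*$.*

PROOF. If no member of $T^*$ is violated, every function in $O$ is positive at $y_T$. Then $T\cap O=\emptyset$, so $T=T^*$.

Now let $l\in T^*$ be violated. All functions in $O\cup T^*$ are nonnegative at $y_{T^*}$. If every $\lambda_i$ in (1) were nonpositive, evaluating (1) at that point would give $f_l(y_{T^*})<0$, a contradiction. The last assertion is clear. ∎

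We call the repeated use of this move a *transfer to $T^*$*. A transfer either reaches $T^*$ or goes on forever. The game cannot end during it.

**REMARK 2.** Our adversaries will remember the target of the current transfer, but memory is not needed. Let $\rho(T)\le\infty$ be the number of complete rounds that the adversary can guarantee from $T$. Among the moves that leave the rule a reply, fix one that maximizes the least value of $\rho$ after the reply. By induction, these fixed moves guarantee $\rho(T)$ rounds. Hence, in Theorems 2 and 3, the exiting variable can be taken to be a fixed function of the basis and the entering variable.

## Sign Rules

We begin with a cycle in three dimensions, a variant of the example of Stickney and Watson [1978] for principal pivoting. With indices taken modulo 3 and $0<t\le1$, put

$$u_l=\xi_l,\qquad w_l=\xi_l+t(2\xi_{l+1}-\xi_{l+2})\qquad(l=1,2,3).\tag{3}$$

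We call $u_l$ and $w_l$ the two *partners* of index $l$. Up to sign, the minors of the matrix of the $w_l$ are

$$1,\quad t,\quad 2t,\quad 1+2t^2,\quad 2t-t^2,\quad t+4t^2,\quad 1+6t^2+7t^3.$$

None of these vanishes on $(0,1]$. So any three of the six gradients are independent, and their oriented matroid does not depend on $t$. In particular, *the sign patterns of the linear dependencies among the six gradients are the same for all $t\in(0,1]$.*

The *model functions* are obtained by taking $t=1$ and putting $\hat u_l=u_l$ and $\hat w_l=w_l-1$. They satisfy

$$\hat w_2=-\hat w_1+3\hat u_2+\hat u_3-2,\qquad 3\hat u_1=\hat w_1-2\hat w_2+5\hat u_3-1.$$

At $\{\hat w_1,\hat u_2,\hat u_3\}$ the adversary can therefore add $\hat w_2$. If the rule drops $\hat u_2$, the adversary can add $\hat u_1$. If the rule then drops $\hat w_1$, the position is the initial one with its indices shifted by one. Repeating this gives a cycle of six moves, which we call the *hexagon*.

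Each position of the hexagon is a *transversal*: it contains one function of each index. At each move the rule has two replies. It may drop the partner of the added function and stay on the hexagon. Or it may drop the function of another index $j$, in which case we say that it *escapes through $j$*. After such an escape, the position has no function of index $j$.

We next place four copies of (3) on the facets of a tetrahedron, with each facet extended beyond its edges. Let $V=\{z\in\mathbb R^4:\sum z_l=0\}$. For each *station* $a\in\{1,2,3,4\}$ and each index $l\ne a$, put

$$v_{a,l}=4z_l+z_a-1.$$

The three functions $v_{a,l}$ have a unique common zero $y^a$, with $z_a=-3$ and all other coordinates equal to 1. Their sum is $S_a=-z_a-3$. For distinct $a,j,l$, substitution gives

$$v_{a,l}=v_{j,l}+\tfrac14v_{j,a}+\tfrac54S_j+4.\tag{4}$$

At each station $a$, fix a cyclic order of its three indices and substitute $v_{a,l}$ for $\xi_l$ in (3). This gives 24 affine functions. The six functions of station $a$ vanish at $y^a$.

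**PROPOSITION 3.** *There are $t\in(0,1]$ and $\eta>0$ such that the following statements hold, even after a constant of absolute value at most $\eta$ is added to each of the 24 functions.*

(i) *Every transversal of station $j$ covers all functions whose station and index both differ from $j$.*

(ii) *At $y^a$, a function of another station is less than $-1$ if its index is $a$, and is greater than $1$ otherwise.*

PROOF. For $t=\eta=0$, both partners equal $v_{a,l}$. By (4), each function in (i) is then a combination of the transversal with three strictly positive coefficients, plus a strictly positive constant. The values in (ii) are $-12$ and $4$. All these quantities depend continuously on $t$ and on the added constants. ∎

Fix such $t$ and $\eta$. By (i), after an escape through $j$ from any station, the adversary can transfer to any transversal of station $j$.

**THEOREM 1.** *For every sign rule there are a linear program with 24 variables and 20 equations, a feasible basis, and a way of breaking ties for which the rule cycles.*

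PROOF. For each station $a$ we form a test problem $P_a$ of type (P), with the same 24 labels. The six labels of station $a$ carry the model functions. Each other label carries the constant function $-1$ if its index is $a$, and $+1$ otherwise.

If the rule stays on the hexagon at all six moves in some $P_a$, it cycles there and we are done. Otherwise, for each $a$, choose a move of the hexagon at which the rule escapes in $P_a$. Suppose that this move adds $h_a$ to $T_a$, and put $N_a=T_a+h_a$. We construct one problem whose tableau at $N_a$ has the same signs as that of $P_a$, for all four values of $a$.

Start with the 24 functions of Proposition 3, and let $\tau>0$ be small. At station $a$, leave the functions of $T_a$ unchanged and subtract $\tau$ from $f_{h_a}$. The vertex of $T_a$ is $y^a$, and

$$-1=\Big(f_{h_a}-\sum_{i\in T_a}\lambda_if_i\Big)\Big/\tau.\tag{5}$$

The $\lambda_i$ are nonzero and have the same signs as in the model. Hence the cost row has the required signs.

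Let $f$ be one of the other two functions of station $a$. Its row in $P_a$ gives a dependency among the model gradients. Sign patterns of dependencies do not depend on $t$, so there are coefficients $\mu_i$, with the signs of that row, such that $\nabla f=\sum_{i\in N_a}\mu_i\nabla f_i$. Replace $f$ by $\sum_{i\in N_a}\mu_if_i$. This changes $f$ only by the constant $-\mu_{h_a}\tau$, and it gives the row of $f$ the required signs. Do this at all four stations. For small $\tau$, all changes are at most $\eta$ in absolute value.

Finally, let $f$ belong to a station other than $a$. Write

$$f=\sum_{i\in T_a}\nu_if_i+f(y^a),$$

where the $\nu_i$ do not depend on $\tau$. Use (5) to expand the constant term. Since $|f(y^a)|>1$ and no $\lambda_i$ is zero, the terms in $1/\tau$ dominate all four coefficients when $\tau$ is small. So the row of $f$ has the signs of the row of the constant function $f(y^a)$. By Proposition 3(ii), these are its signs in $P_a$.

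All right-hand sides are zero, so the rule cannot distinguish the new problem from $P_a$ at $N_a$. At $T_a$ the adversary adds $h_a$, the rule escapes through some $j$, and the adversary transfers to $T_j$. This play never ends. ∎

Theorem 1 cannot be extended to randomized rules. By Remark 1, from every basis some strategy terminates within a bounded number of pivots. A uniformly random choice of entering variable therefore terminates with probability one on every problem (P). We next show that even this fails for oriented matroids.

## Oriented Matroid Programs

We use the terminology of Björner et al. [1999]. Let $M$ be an oriented matroid on $E\cup\{e\}$, where $E$ is the set of variables and $e$ is the objective element. We consider the associated program with zero right-hand side. Formally, the right-hand side element is adjoined as a coloop.

The nonbasic sets are the bases $N\subseteq E$ of $M$. For $i\in N$, let $Y^i$ be the cocircuit that vanishes on $N-i$ and is positive on $i$. The variable $i$ may enter if $Y^i_e>0$, and then any $h$ with $Y^i_h<0$ may exit. Problem (P) is the case in which $M$ is represented by the functions $f_l$, with $e$ the constant function 1.

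Let $G$ be an oriented matroid on $E$. Let $\sigma$ assign a sign to each signed circuit of $G$, with $\sigma(-C)=-\sigma(C)$. We call $\sigma$ a *lifting* if there is an oriented matroid $M$ with $M/e=G$ in which each circuit $C$ of $G$, extended by the sign $-\sigma(C)$ on $e$, is a circuit.

For example, let $G$ be represented by the gradients of affine functions $f_l$. Each dependency $\mu$ among the gradients determines a constant $\kappa(\mu)=\sum\mu_lf_l$, and the sign of $\kappa$ is a lifting. In fact, every linear functional on the space of dependencies arises in this way.

We use the following theorem of Las Vergnas [1978], stated in dual form (Björner et al. [1999], Theorem 7.1.8):

> *The assignment $\sigma$ is a lifting if and only if its restriction to every subset of $E$ of nullity two is a lifting.*

**THEOREM 2.** *There are an oriented matroid program with 24 variables, a feasible basis, and a tie-breaking rule for which the simplex method never terminates, whatever entering rule is used.*

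PROOF. We use the gradients of the four stations, but take the signs inside each station from the model.

Before making the substitution in (3), add a small constant $\gamma_{a,l}$ to each $v_{a,l}$, so that Proposition 3 still applies. The six functions of each station still have a common zero. Let $G$ be the oriented matroid of the 24 gradients. Call a circuit *local* if it lies in one station. Then $\kappa$ vanishes on local circuits.

For generic $\gamma$, it vanishes on no other circuit. To see this, let $\mu$ be a minimal dependency. The coefficient of $\gamma_{a,l}$ in $\kappa(\mu)$ is the coefficient of $\xi_l$ in the part of $\sum\mu_hf_h$ that belongs to station $a$. If all these coefficients are zero, then the restriction of $\mu$ to each station is a dependency. By minimality, $\mu$ is local. For each of the finitely many nonlocal circuits, $\kappa$ is therefore a nonconstant affine function of $\gamma$, and we choose $\gamma$ to avoid its zeros.

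For a nonlocal circuit $C$, let $\sigma(C)$ be the sign of $\kappa$. A local circuit is also a circuit of the model gradients, and for it we let $\sigma(C)$ be the sign given by the model functions.

We claim that $\sigma$ is a lifting. Let $X\subseteq E$ have a two-dimensional space $D$ of dependencies. There are three cases.

(a) Suppose that $\kappa$ is not identically zero on $D$. Then it vanishes on at most one pair of opposite circuits. Whatever sign $\sigma$ gives this pair, some linear functional on $D$ close to $\kappa$ agrees in sign with $\sigma$ on all circuits in $X$.

(b) Suppose that $\kappa=0$ on $D$ and all circuits in $X$ lie in one station. Then the restriction of $\sigma$ is the lifting given by the model functions.

(c) Suppose that $\kappa=0$ on $D$ and (b) does not apply. All circuits in $X$ are local, and two of them lie in different stations. These two are disjoint and span $D$, so up to sign they are the only circuits in $X$. Any signs on them are given by a linear functional on $D$.

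The claim follows, and we obtain an oriented matroid $M$ of rank 4.

We next verify Proposition 1 for $M$. For a position $T$ and $l\notin T$, let $C(T,l)$ be the circuit of $G$ in $T+l$ that is positive on $l$. Its sign on $i\in T$ is that of $-\lambda_i$. Now call $l$ violated if $\sigma(C(T,l))<0$.

If $l$ is violated, this circuit extends with a positive sign on $e$, and so $N=T+l$ is a basis of $M$. By orthogonality, $Y^l_e<0$, and $Y^i_e$ has the sign of $\lambda_i$ for $i\in T$. If $\lambda_i>0$, a second use of orthogonality gives $Y^i_h=\sigma(C(N-i,h))$ for $h\in E\setminus N$. Thus simplex runs in $M$ are again plays of the game.

The adversary starts on the hexagon of any station. Its six moves are legal, because their circuits are local. The rule has the same two replies as in the model. If the rule escapes through $j$, the adversary transfers to a position on the hexagon of station $j$.

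The transfer is legal in $M$. Indeed, Proposition 2 applied to the real functions supplies an $l$ with $f_l(y_T)<0$, and $\sigma$ agrees with the sign of $\kappa$ wherever $\kappa\ne0$. The replies depend only on $G$. Hence the play never ends. ∎

## An Exponential Lower Bound

In a linear program the adversary cannot play forever, but the hexagon can be replaced by a long path on a Klee–Minty cube. A direct extension of the tetrahedron to dimension $r$ would use $r+1$ stations and on the order of $r^2$ functions. To obtain a bound exponential in the number of variables, we need a construction with only four stations in every dimension.

Let $r\ge3$ and $\varepsilon=1/(16r)$. Let $V$ consist of the points $(z,p_0,p_1)$ with $z\in\mathbb R^{2r}$ and $\sum z_l=0$. Its dimension is $k=2r+1$. Stations are numbered modulo 4, and we put $p_{a+2}=-p_a$.

At an even station, the indices $1,\dots,r$ are *active* and the indices $r+1,\dots,2r$ are *passive*. At an odd station the roles are reversed. For every $a$ and $l$, put

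$$v_{a,l}=z_l-p_a.$$

For an active $l$, put $\bar v_{a,l}=v_{a,l+1}$, except that $\bar v_{a,l}=-1$ when $l$ is the last active index. The functions of station $a$ are

$$\begin{aligned}
&v^-_{a,l}=v_{a,l}-\varepsilon\bar v_{a,l}\quad\text{and}\quad v^+_{a,l}=v_{a,l}+\varepsilon\bar v_{a,l}&&(l\text{ active}),\\
&v_{a,l}\quad\text{and}\quad s_{a,l}=z_l+(2r-2)p_a+2p_{a-1}-1&&(l\text{ passive}),\\
&g_a=2p_a-3p_{a-1}.
\end{aligned}$$

There are $n=16r+4$ functions in all. After scaling, their coefficients are integers of size $O(r)$. For a passive index $j$, let

$$T(a,j)=\{v^-_{a,l}:l\text{ active}\}\cup\{v_{a,l}:l\text{ passive},\ l\ne j\}\cup\{s_{a,j},\,g_a\}.$$

Note that $j$ is active at station $a-1$.

**PROPOSITION 4.** *For every station $a$ and passive index $j$:*

(i) *$T(a,j)$ is a position;*

(ii) *$p_{a-1}>1$ wherever the functions of $T(a,j)$ are nonnegative;*

(iii) *$T(a,j)$ covers every function of station $a-1$ except $v^-_{a-1,j}$ and $v^+_{a-1,j}$.*

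PROOF. Write $\alpha=p_{a-1}$ and $\beta=p_a$, so that $p_{a-2}=-\beta$. Since $\sum z_l=0$,

$$s_{a,j}+\sum_{l\ne j}v_{a,l}=2\alpha-\beta-1.\tag{6}$$

Suppose that the linear parts of the $2r+1$ functions of $T(a,j)$ vanish at some point. Working back from the last active index, we find that $v_{a,l}=0$ for all $l\ne j$. Then (6) and $g_a$ give $2\alpha-\beta=0=2\beta-3\alpha$. Hence $\alpha=\beta=0$ and $z=0$. This proves (i).

Now suppose that the functions of $T(a,j)$ are nonnegative. The same backward induction gives $v_{a,l}\ge-\varepsilon$ for each active $l$. By (6),

$$2\alpha-\beta\ge1-r\varepsilon=15/16.$$

Also $2\beta-3\alpha\ge0$. Therefore

$$\alpha=2(2\alpha-\beta)+(2\beta-3\alpha)>1,\qquad \tfrac32\alpha\le\beta\le2\alpha.$$

This proves (ii).

For $l\ne j$ we obtain

$$v_{a-1,l}=v_{a,l}+\beta-\alpha\ge\alpha/2-\varepsilon\ge\alpha/3.\tag{7}$$

Moreover, $z_l\ge\beta-\varepsilon>0$ for $l\ne j$, and the inequality $s_{a,j}\ge0$ gives

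$$\sum_{l\ne j}z_l=-z_j\le(2r-2)\beta+2\alpha\le(4r-2)\alpha.$$

Hence $|v_{a-1,l}|\le4r\alpha$ for every $l$, including $j$. Since $\alpha>1$, the same bound holds for each $\bar v_{a-1,l}$. For every index $l\ne j$ that is active at station $a-1$, it follows that

$$v^\pm_{a-1,l}\ge\alpha/3-4r\varepsilon\alpha=\alpha/12>0.$$

An index $l$ that is passive at station $a-1$ differs from $j$. So $v_{a-1,l}>0$ by (7), and, because $r\ge3$,

$$s_{a-1,l}=v_{a,l}+(2r-2)\alpha-\beta-1\ge2\alpha-1-\varepsilon>0.$$

Finally, $g_{a-1}=2\alpha+3\beta>0$. ∎

The adversary uses the following procedure.

> **begin**
>
> &emsp;let $a=0$, and start at $T(0,j)$ for any passive $j$;
>
> &emsp;**while** $v_{a,l}<0$ at the current vertex for some active $l$ **do**
>
> &emsp;**begin**
>
> &emsp;&emsp;let $l$ be the least such index;
>
> &emsp;&emsp;add whichever of $v^-_{a,l}$ and $v^+_{a,l}$ is not in the position;
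>
> &emsp;&emsp;**if** the rule drops a function of index $j\ne l$ **then** let $a=a+1$ and transfer to $T(a,j)$;
>
> &emsp;**end**
>
> **end**

**THEOREM 3.** *For every $r\ge3$ there are a linear program with $16r+4$ variables and $14r+2$ equations, a feasible basis whose basic solution is optimal, and a tie-breaking rule, such that every entering rule makes at least $2^r-1$ pivots before reaching an optimal basis.*

PROOF. Take (P) with the functions just defined. By Proposition 4(ii) and the identity $p_{a+2}=-p_a$, these functions are never all nonnegative. So (P) has no feasible point with $y_0>0$, and $x=0$ is optimal. Also, some function is violated at every position.

Call a position a *cube position* if it is obtained from some $T(a,j)$ by replacing some of the $v^-_{a,l}$ by their partners $v^+_{a,l}$. At its vertex, $v_{a,l}=\pm\varepsilon\bar v_{a,l}\ne0$ for each active $l$. The partner of index $l$ that is not in the position has value $2v_{a,l}$. Thus the function added by the procedure is violated.

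The two partners differ by $2\varepsilon\bar v_{a,l}$. This difference is a constant plus a linear combination of the functions in the position that have active indices greater than $l$. Consequently, in (1), the partner of the added function has coefficient 1. All other nonzero coefficients belong to larger active indices. The rule therefore has a reply, and there are two cases.

Suppose that the rule drops a function of active index $j\ne l$. The new position lies in station $a$ and contains neither $v^-_{a,j}$ nor $v^+_{a,j}$. By Propositions 2 and 4, the transfer to $T(a+1,j)$ is legal. It either lasts forever or ends at that cube position.

Suppose instead that the rule drops the partner. The result is a cube position. For active $h\le l$, the value of $v_{a,h}$ changes sign. For active $h>l$, it is unchanged. Read these signs as a binary number, with a positive value as the digit 1 and the first active index as the least significant place. Since $l$ was the first digit equal to 0, the round adds exactly one to this number.

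At every $T(a,j)$ the number is zero. The procedure stops only when the number is $2^r-1$, and the game cannot end earlier. So every play has at least $2^r-1$ complete rounds.

Start the simplex method at the nonbasic set created by the adversary's first move. By Proposition 1, each of the rule's $2^r-1$ moves begins a pivot. Each such pivot is completed, because some function is always violated. ∎

The bound holds on every run, so randomization does not help. Conversely, the rule of Magnanti and Orlin never repeats a basis, and so makes fewer than $2^n$ pivots. Its guarantee is therefore optimal among all entering rules, up to the constant in the exponent.

## Exiting Rules and Dual Pivot Rules

The game has a second reading, in which the adversary selects the entering variable and the rule breaks the ties.

**COROLLARY.** *For every $r\ge3$ there are a bounded linear program with $16r+5$ variables and $2r+2$ equations, a basis of a nonoptimal vertex, and an entering rule, such that the first $2^r-1$ pivots are degenerate however the exiting variables are chosen among the ties.*

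PROOF. With the functions of Theorem 3, consider

$$\text{minimize }\sum_{l=1}^n f_l(0)\,x_l\quad\text{subject to}\quad\sum_{l=1}^n x_l\nabla f_l=0,\quad x_0+\sum_{l=1}^n x_l=1,\quad x\ge0.$$

The system $f_l\ge0$ is infeasible. By Farkas' lemma, the vertex with $x_0=1$ is therefore not optimal.

For each position $T$, the set $T\cup\{0\}$ is a basis of this vertex. By (1), the reduced cost of $x_l$ is $f_l(y_T)$, and its column has the entries $\lambda_i$ in the rows of $T$. Whenever some $\lambda_i$ is positive, the minimum ratio is zero, and it is attained exactly by the $i\in T$ with $\lambda_i>0$. Each round of the game is thus a degenerate pivot, and the adversary's procedure is the required entering rule. ∎

The dual simplex method is the primal method applied to the dual problem, with the roles of the entering and exiting variables exchanged. Theorems 1, 2 and 3 therefore also hold for dual rules that choose only the exiting variable, the second class studied by Magnanti and Orlin.

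Two limits of these results should be noted. Our tie-breaking rules are designed for the examples, and we make no corresponding claim for a prescribed convention such as smallest index or largest pivot element. Also, Theorem 3 counts degenerate pivots needed to certify optimality, so it has no bearing on the diameters of polyhedra.
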